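# The Optimal Infinite-Horizon Linear Sensor Schedule Is Periodic for Almost Every System

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers the average-cost sensor scheduling problem for a linear Gaussian process with positive definite noise covariances and one active sensor per step. Periodic schedules are known to approach the optimal cost. It is proved here that, for every state dimension, output dimension and number of sensors, a periodic schedule attains the optimal cost exactly on an open set of system data of full Lebesgue measure. On this set the optimal cycle is unique up to a time shift and does not change under small perturbations of the data. No stability or signal-to-noise condition is imposed. The proof gives no bound on the period.

## I. Introduction

A Kalman filter that can read only one of several sensors at each step needs a schedule [2]. For the long-run average of the estimation error, Zhao, Zhang, Hu, Abate and Tomlin [1] proved that periodic schedules come arbitrarily close to the optimum; see also [4]. Computations suggest more, since schedules optimized over long horizons tend to settle into a cycle [3], and design methods often assume a period from the outset [5]. Approximation does not explain this behavior, because it allows longer periods to keep improving the cost forever.

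Earlier results on exact structure fall into three groups.

1. **Special models.** When independent processes are watched by sensors that transmit local estimates, the problem reduces to a finite decision process [6]. For a scalar process with costly observations, threshold rules are optimal and generate mechanical words [7].
2. **Other schedulers.** Periodicity has been studied for rules that select the sensor step by step [8].
3. **Ergodic optimization.** Hunt and Ott [9] conjectured that optimal orbits of chaotic systems are periodic for almost every parameter of a typical finite-dimensional family. Bousch [10] settled one family over the doubling map. The general theorems of Contreras [11], of Gao, Shen and Zhang [12], and of Hao, Koval and Li [13] perturb the cost in an infinite-dimensional function space. They say nothing about a prescribed finite-dimensional family, such as the Kalman filters of a given order.

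This paper proves exact periodicity for almost every instance of the problem in [1] (Theorem 1). The proof bounds the number of patterns in optimal schedules, first subexponentially and then almost linearly. It then shows that an aperiodic optimal schedule would have pattern frequencies with too small a common denominator.

Several ideas are borrowed. The exchange inequality (7) comes from Aubry–Mather theory [14]. Zero entropy is also the starting point of [12], [13]. Compact analytic families are used as in Hochman [15], and the halving argument in Proposition 2 adapts Gusfield's bound for parametric shortest paths [16]. The final step is modeled on the finite generation of frequencies in dendric subshifts [17].

Section II states the problem and Section III develops the required properties of the Riccati mapping. Section IV proves the main theorem, and Section V discusses its scope.

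**Notation:** Let $\mathbb M=\{1,\dots,M\}$ and let $S$ be the left shift on $\mathbb M^{\mathbb Z}$. A *subshift* $Z$ is a nonempty closed invariant set. It has $N_Z(L)$ words of length $L$ and entropy $\operatorname{ent}Z=\inf_L L^{-1}\log N_Z(L)$. The sequences all of whose $m$-words occur in $Z$ form a subshift $Z^{(m)}$, and $\operatorname{ent}Z^{(m)}\downarrow\operatorname{ent}Z$. A sequence $x$ *ends in* $w$ if $x_{[-|w|,0)}=w$. Write $a(x,x')$ for the largest $s\le\infty$ such that $x,x'$ agree on $[-s,0)$. The $j$-fold iterated logarithm is $\log_j$. The letter $c$ denotes large constants that may change from line to line. They never depend on words, on lengths, or on the parameters being varied.

## II. Problem Formulation

Consider the process and the $M$ sensors
$$\xi(t+1)=A\xi(t)+w(t),\qquad y_i(t)=C_i\xi(t)+v_i(t),$$
with $\xi(t)\in\mathbb R^n$ and $y_i(t)\in\mathbb R^p$. The noises are independent, white and Gaussian, with covariances $\Phi^w\succ0$ and $\Phi_i^v\succ0$. A schedule $\sigma$ reads sensor $\sigma(t)$ at time $t$ and produces prediction error covariances $\Sigma_t^\sigma$. It is *feasible* if these are bounded.

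**Problem 1.** Over all feasible schedules, minimize
$$\limsup_{N\to\infty}\frac1N\sum_{t=1}^N\operatorname{tr}\Sigma_t^\sigma .\tag{1}$$

The *data* $(A,C_i,\Phi^w,\Phi_i^v)$ range over an open subset of a Euclidean space. Replacing $C_i$ by $(\Phi_i^v)^{-1/2}C_i$ gives $\Phi_i^v=I$. With $Q=\Phi^w$, sensor $i$ then acts by the Riccati mapping
$$\rho_i(P)=Q+A(I+PC_i^TC_i)^{-1}PA^T.\tag{2}$$
For a word $w$, let $\rho_w$ apply these maps in the order of its letters.

Call $(A,Q,C_1,\dots,C_M)$ the *plant*. We also allow the stage cost $\varphi(P)=\operatorname{tr}(WP)$ with $W\succ0$, and write $\theta=(\text{plant},W)$. The change of coordinates $\xi\mapsto W^{1/2}\xi$ restores $W=I$. Both reductions are surjective submersions onto the space of plants. It therefore suffices to prove the theorem on an open set of $\theta$ of full measure.

## III. The Riccati Mapping and the Bellman Equation

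The maps $\rho_i$ are monotone and concave [1, Lemma 1], and $\rho_i(0)=Q$. Hence
$$P\preceq(1+\varepsilon)P'\ \Longrightarrow\ \rho_i(P)\preceq\rho_i(P')+\varepsilon\big(\rho_i(P')-Q\big).\tag{3}$$
Each step thus multiplies a relative error by at most $1-\lambda_{\min}(Q)/\|\rho_i(P')\|$.

Fix $\theta_*$ with $A$ invertible and $(A,C_1)$ observable. Almost every parameter has these properties, so it is enough to work near $\theta_*$.

### A. Calibrated Schedules

**Lemma 1.** *There are $c_0,\beta$ such that, for every $\theta$ near $\theta_*$, some concave function $h$ on $\{P\succ0\}$ satisfies $0\le h(P)\le c_0\|P\|$ and*
$$V+h(P)=\min_i\big[\varphi(\rho_iP)+h(\rho_iP)\big].\tag{4}$$
*For any such $h$, the constant $V$ is the optimal cost. A trajectory that always attains the minimum is optimal and is eventually bounded by $\beta I$.*

*Proof:* Let $J(P)$ be the minimum of $\sum_{t\ge1}\gamma^{t-1}\varphi(P_t)$ from $P_0=P$. It is concave and monotone, and using sensor 1 shows that $(1-\gamma)J(0)\le c$.

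Take an optimal trajectory from $0$. Since $J(P_T)\ge J(0)$, its first $T$ terms sum to at most $(1-\gamma^T)J(0)\le cT$. For $T\le T_\gamma=1/(1-\gamma)$, it follows that $\|P_T\|\le cT$ and that at least half of $P_1,\dots,P_T$ have norm at most $c$.

Run the same schedule from $P$. By (3), the relative error at time $t$ is at most $c\|P\|\lambda^{\min(t,T_\gamma)}$ for a fixed $\lambda<1$. Therefore
$$0\le J(P)-J(0)\le c\|P\|\Big(\sum_t t\lambda^t+T_\gamma\lambda^{T_\gamma}\Big)\le c_0\|P\|.$$
By concavity, $J-J(0)$ converges locally uniformly along a sequence $\gamma\to1$. The limit satisfies (4).

On a minimizing trajectory, each step either lowers $h$ by at least 1 or reaches a point with $\varphi\le V+1$. Thus $h$, and then $\varphi$, is eventually below a uniform constant. Summing (4) shows that this trajectory has cost $V$ and that no feasible schedule does better. ∎

Such an $h$ is called a *bias function*. Let $X(\theta,h)$ be the set of $x\in\mathbb M^{\mathbb Z}$ that carry a bounded two-sided trajectory attaining the minimum in (4) at all times. These trajectories lie below $\beta I$, and $X(\theta,h)$ is a subshift. Put $Y_\theta=\bigcup_hX(\theta,h)$.

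Bias functions are uniformly Lipschitz on compact sets, so $\{(\theta,h,x):x\in X(\theta,h)\}$ is compact over compact parameter sets. In particular, for each $m$,
$$Y_{\theta'}\subset Y_\theta^{(m)}\quad\text{for all $\theta'$ near $\theta$.}\tag{5}$$
The same compactness makes the exceptional sets below Borel.

### B. Analytic Dependence

The scalar recursion $P\mapsto q+a^2P/(1+g_iP)$ embeds in the model. Take $A=\operatorname{diag}(a,0,\dots,0)$, $Q=\operatorname{diag}(q,1,\dots,1)$ and $W=I$, and let the only nonzero entry of $C_i$ be $(C_i)_{11}=\sqrt{g_i}$. Two test families will be used:

- **(T1)** $q=a\in[\frac13,\frac12]$ and $g_i=10i-a-1/a$;
- **(T2)** $q=1$, $a\in[0,\frac14]$ and $g_i=i\varepsilon$, with $0\le\varepsilon\le1/(8M)$.

Let $\mathcal K_1$ be a compact convex parameter set on which $\|A\|\le\frac12$. Choose it to contain both families and the point obtained from $\theta_*$ by setting $A=0$.

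**Lemma 2.** *There are a subshift $Y^0$, a closed ball $B$ about $\theta_*$, a connected complex neighborhood $U$ of $\mathcal K=B\cup\mathcal K_1$, and $\lambda<1$ such that:*

1. *$Y_\theta\subset Y^0$ for $\theta\in B$.*
2. *For $x\in Y^0$, the limits $P_t(x)=\lim_{k\to\infty}\rho_{x_{[-k,t)}}(Q)$ are holomorphic and uniformly bounded on $U$.*
3. *For words $w$ of $Y^0$, the first two derivatives of $\rho_w$ are bounded by $c\lambda^{|w|}$ on a convex set containing all $P_t(x)$.*

*Proof:* The matrices $\rho_w(0)$, for words $w$ of $Y_{\theta_*}$, are uniformly bounded at $\theta_*$ and on $\mathcal K_1$. By monotonicity they only decrease when $A$ is replaced by $sA$, $0\le s\le1$. They are therefore bounded on a compact connected parameter set containing $\theta_*$ and $\mathcal K_1$.

Take a large compact convex set $\mathcal D$ of positive definite matrices. By (3), for some $m$, every $m$-word of $Y_{\theta_*}$ maps $\mathcal D$ into its interior with derivative at most $\frac14$, at all these parameters. These finitely many maps remain uniform contractions of a small complex neighborhood of $\mathcal D$ for nearby complex parameters. Take $Y^0=Y_{\theta_*}^{(m)}$, and use (5) and Cauchy's estimates. ∎

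For $\theta\in B$ and $x,x'\in Y^0$, write $P=P_0(x)$ and $P'=P_0(x')$. Let $d(x,x')$ be the Thompson distance $\min\{r:e^{-r}P'\preceq P\preceq e^rP'\}$, scaled by a constant so that $d\le1$. It is comparable to $\|P-P'\|$. Shrink $B$ so that $A$ is invertible on it, and increase $\lambda$ if necessary. By (3) and the invertibility of $\rho_i$, there is an integer $b$ with
$$\lambda^{b-1}d(x,x')\le d(Sx,Sx')\le\lambda\, d(x,x')\quad\text{if }x_0=x_0'.\tag{6}$$
In particular $d\le\lambda^{a(x,x')}$.

With $\rho_t^x=\rho_{x_{[0,t)}}$, the effect of exchanging two futures is measured by
$$\Delta(x,x')=\sum_{t\ge1}\big[\rho_t^xP-\rho_t^xP'-\rho_t^{x'}P+\rho_t^{x'}P'\big],\qquad D=\operatorname{tr}(W\Delta).$$
The matrix $\Delta$ does not depend on $W$. We have $\Delta=\mathcal T(x,x')(P-P')$, where the operator $\mathcal T$ on symmetric matrices is the derivative of $\sum_t(\rho_t^x-\rho_t^{x'})$, taken termwise and averaged over the segment $[P',P]$. The letters on $[-L,L)$ determine $\Delta$ and $\mathcal T$ to within $c\lambda^L$. If $x_0=x'_0$, then $\Delta(x,x')=\Delta(Sx,Sx')$.

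For $x\in X(\theta,h)$, equation (4) gives $h(P')-h(P)\le\sum_t[\varphi(\rho^x_tP')-\varphi(\rho_t^xP)]$. Adding the corresponding inequality for $x'$ yields
$$D(x,x')\le0\quad\text{for }x,x'\in X(\theta,h).\tag{7}$$

The next lemma is the standard Cartan–Remez estimate [18], propagated along a chain of balls.

**Lemma 3.** *Let $f$ be holomorphic on $U$, with $|f|\le1$ and $\max_{\mathcal K}|f|\ge e^{-E}$ for some $E\ge1$. Then for $t\ge1$, the set $\{\theta\in B:|f|\le e^{-cEt}\}$ has measure at most $ce^{-t}$.*

### C. Nondegeneracy

In family (T1), substitution into the scalar recursion shows that
$$P_0(x)_{11}=a+\frac{a^2}{\chi(x)-a},\qquad \chi(x)=10x_{-1}-\frac1{\chi(S^{-1}x)}.\tag{8}$$
The continued fraction $\chi(x)$ does not depend on $a$. It lies in $[10x_{-1}-\frac19,\,10x_{-1}]$, so it determines the whole past of $x$.

**Lemma 4.** *There is $\eta\in(0,1]$ such that, whenever $x,x'\in Y^0$ and $x_0\ne x_0'$, each of the functions*
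$$\operatorname{tr}\big(P_1(x)-P_1(x')\big),\qquad\det\mathcal T(x,x')\tag{9}$$
*has modulus at most $\varepsilon$ only on a subset of $B$ of measure at most $c\varepsilon^\eta$.*

*Proof:* The functions form a compact family. By Lemma 3, it suffices to show that none vanishes identically. For the first function this follows from (8). The second is real analytic on the convex region $\|A\|<1$, by the argument of Lemma 2, so we may test it anywhere in that region.

Let the only nonzero row of $C_i$ be $\sqrt{1+\varepsilon i}\,C$, where $C=(1,\dots,1)$. At $\varepsilon=0$ all sensors coincide. Let $\bar P$ be the steady state, $K$ the predictor gain, $F=A-KC$ and $\mathcal Fv=FvF^T$. Time invariance gives
$$\mathcal T(x,x')=\varepsilon\,\mathcal T_0\sum_{j\ge0}(x_j-x_j')\mathcal F^j+O(\varepsilon^2).$$
Here $\mathcal T_0$ is the mixed derivative of $\sum_tP_t$ with respect to $P_0$ and to the precision of the measurement at time 0. Since $x_0\ne x_0'$, the sum is invertible when $F$ has small spectral radius. It remains to make $\mathcal T_0$ invertible.

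A unit first-order change in that precision changes $P_j$ by $-\mathcal F^{j-1}(KK^T)$ for $j\ge1$. It therefore changes the closed-loop matrix at time $j\ge0$ by $-\psi_jF^jKC/(1+C\bar PC^T)$, where
$$\psi(\zeta)=\sum_j\psi_j\zeta^j=1-\zeta C(I-\zeta F)^{-1}K.$$
Use a basis in which $F=\operatorname{diag}(f_i)$ and $C=(1,\dots,1)$. Up to a nonzero scalar and the invertible factor $(I-\mathcal F)^{-1}$, the operator $\mathcal T_0$ sends $v$ to the matrix with entries
$$\sum_m\psi(f_if_lf_m)\,(K_if_l\,v_{ml}+K_lf_i\,v_{mi}),\qquad i\le l.\tag{10}$$

The determinant of (10) is a rational function of $(f,K)$. To see that it is nonzero, take distinct $f_i\in(0,1)$ and $K_i=-s^{i-1}$. Divide row $(i,l)$ by $K_if_l$ and let $s\to0$. A kernel element of the limit satisfies
$$\sum_m\psi^0(f_lf_if_m)v_{ml}=0\quad(i\le l),\qquad\psi^0(\zeta)=1+\frac{\zeta}{1-f_1\zeta}.$$
All Taylor coefficients of $\psi^0$ are positive, so each matrix $[\psi^0(f_lf_if_m)]_{i,m\le l}$ is positive definite. Taking $l=n,n-1,\dots,1$ in turn gives $v=0$.

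Finally, actual plants realize an open set of pairs $(f,K)$ with $f$ small. Take $A=\operatorname{diag}(a_i)$ with small, distinct, nonzero entries, and $Q=\operatorname{diag}(q_i)$. Then $f_i=a_i+O(|q|)$ and $K_i=a_iq_i/(1-a_i^2)+O(|q|^2)$. Thus $(a,q)\mapsto(f,K)$ has an invertible Jacobian near $q=0$. ∎

## IV. Main Results

### A. Zero Entropy

**Proposition 1.** *For almost every $\theta\in B$, $\operatorname{ent}Y_\theta=0$.*

*Proof:* Every invariant measure on $Y_\theta$ has mean cost $V$. The slack in (4) is continuous and nonnegative, so the measure is supported on $X(\theta,h)$ for every $h$. By the variational principle, $\operatorname{ent}X(\theta,h)=\operatorname{ent}Y_\theta$.

Suppose that $\operatorname{ent}Y_\theta\ge H_0>0$ on a set of positive measure, and let $\delta>0$ be small. By (5), there are $H\ge H_0$, a subshift $Y\subset Y^0$ and a set $\Omega$ of positive measure such that
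$$Y_\theta\subset Y,\qquad H\le\operatorname{ent}Y_\theta\le\operatorname{ent}Y<H+\delta\qquad(\theta\in\Omega).$$

Put $N=N_Y(L)$. For $\theta\in\Omega$ and any $h$, at least $N^2e^{-2\delta L}/c$ pairs $(u,z)$ of $L$-words form a word $uz$ of $X(\theta,h)$. Two applications of the Cauchy–Schwarz inequality give at least $N^4e^{-8\delta L}/c$ quadruples for which $uz,uz',u'z,u'z'$ all occur.

Let $j=\lfloor L/6b\rfloor$. Discard the quadruples in which $u,u'$ share their last $j$ letters or $z,z'$ share their first $j$. There are at most $cN^4e^{\delta L-H_0j}$ of these, which is negligible for small $\delta$.

For each remaining quadruple, fix $x,x'\in Y$ that read $uz$ and $u'z'$ on $[-L,L)$. If all four words occur in $X(\theta,h)$, apply (7) to the pair $uz,u'z'$ and to the pair $uz',u'z$. This gives $|D(x,x')|\le c\lambda^L$. Averaging over $\Omega$, some single pair $(x,x')$ satisfies this bound on a set of measure at least $e^{-8\delta L}/c$.

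On the other hand, $x$ and $x'$ have consecutive disagreements at times $s<0\le t$ with $t-s\le2j$. Apply Lemma 4 at these two times and (6) between them. Outside a set of measure $c\varepsilon^\eta$, we get $\|\Delta\|\ge\varepsilon^2\lambda^{2bj}/c$. Since $D$ is linear in $W$, also $|D|\ge\varepsilon\|\Delta\|$ outside a set of measure $c\varepsilon$.

With $\varepsilon=\lambda^{L/6}$, these bounds give $|D|\ge\lambda^{5L/6}/c$. Hence $e^{-8\delta L}\le c\lambda^{\eta L/6}$ for all large $L$, which is false for small $\delta$. ∎

Fix a small $\delta>0$, to be specified in Proposition 2 in terms of $\lambda,b,\eta$ only. By Proposition 1 and (5), countably many products $B_1\times B_2$ of closed balls of plants and weights cover almost all of $B$, each with a subshift $Y\subset Y^0$ of entropy less than $\delta$ that contains all its $Y_\theta$. Fix one such product.

Suppose that a function in (9) vanishes for some pair in $Y$. Then one of $N_Y(2L)^2$ representative pairs gives a value at most $c\lambda^L$. The measure of such parameters is at most $cN_Y(2L)^2\lambda^{\eta L}$, which tends to 0 for small $\delta$. So for almost every plant, compactness bounds the functions (9) away from zero on $Y$. Together with (6), this gives, for $x,x'\in Y$ and all large $s$,
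$$\|\Delta(x,x')\|\ge d(x,x')/c\ \text{ if }x_0\ne x_0';\qquad d(x,x')\le\lambda^{bs}\Rightarrow a(x,x')\ge s.\tag{11}$$
Fix such a plant.

### B. Counting the Words of Optimal Schedules

Call a subshift $Z\subset Y$ *$(L,k)$-transversal* if
$$|D(x,x')|\ge\lambda^{k/4}d(x,x')$$
for all $x,x'\in Z$ with $x_0\ne x_0'$ and $d(x,x')\ge\lambda^L$.

**Lemma 5.** *Let $\omega\ge0$ be a function on words with $\sum_we^{-\omega(w)}<\infty$, and put $c_1=16/\log(1/\lambda)$. For almost every $W\in B_2$, all large $k$ and all $L\ge k$, every subshift $Z\subset Y$ whose $4L$-words satisfy $c_1\omega\le k$ is $(L,k)$-transversal.*

*Proof:* For each pair $w,w'$ of $4L$-words of $Y$, fix sequences that read them on $[-2L,2L)$, and let $\Delta_{ww'}$ be their exchange matrix. By the Borel–Cantelli lemma, for almost every $W$, all but finitely many pairs satisfy
$$|\operatorname{tr}(W\Delta_{ww'})|\ge e^{-\omega(w)-\omega(w')}\|\Delta_{ww'}\|.$$
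By (11), $|D|\ge\lambda^{k/8}d/c-c\lambda^{2L}$ for pairs in $Z$ with $x_0\ne x'_0$. This is at least $\lambda^{k/4}d$ when $d\ge\lambda^L$. ∎

Given $k$, a pair with $x_0\ne x_0'$ has *type* $(x_{[0,k)},x'_{[0,k)})$. It is an *$r$-tie* if $d(x,x')\le r$. The next lemma says that the type of a tie nearly determines its location.

**Lemma 6.** *Let $Z$ be $(L,k)$-transversal with $k$ large, and let $r\ge\lambda^L$. If $(x,x')$ and $(y,y')$ are $r$-ties in $Z$ of the same type, and $D(x,y'),D(x',y)\le r$, then $d(x,y)\le\lambda^{-k/2}r$.*

*Proof:* Put $e=d(x,y')$. The first $k$ terms of $D(x,y')$ and $D(x',y)$ cancel to within $cr$. The remaining terms total at most $c\lambda^k(e+r)$. Both quantities are at most $r$, so $|D(x,y')|\le c(r+\lambda^ke)$. Either $e\le r$, or transversality gives $e\le c\lambda^{-k/4}r$. In both cases $d(x,y)\le e+r\le\lambda^{-k/2}r$. ∎

Let $\tau_Z(k,s)$ be the number of types of pairs in $Z$ with $a(x,x')\ge s$. Clearly $\tau_Z(k,s)\le N_Z(k)^2$.

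**Lemma 7.** *Let $k,s\le m$ be large, let $L=4bm$, and let $Z$ be $(L,k)$-transversal. Suppose that $\mathcal S\subset Z$ satisfies $D(S^tx,S^tx')\le\lambda^L$ for $x,x'\in\mathcal S$ and $-L\le t<0$. Then the members of $\mathcal S$ end in at most $N_Z(bs)+L\,\tau_Z(k,s)$ different $m$-words.*

*Proof:* Choose $x^1,x^2,\ldots\in\mathcal S$ ending in distinct $m$-words, and put $r_t=\lambda^{bs+(t+L)/2}$. Let $t_j$ be the last $t\in[-L,k]$ at which $d(S^tx^j,S^tx^i)\le r_t$ for some $i<j$.

The indices with no such time have distinct $bs$-words just before time $-L$, so there are at most $N_Z(bs)$ of them.

For any other index, $t_j<0$ by (11), because $r_t\le\lambda^{b(m+k)}$ for $t\ge0$. By (6) and maximality, $x^j$ and $x^i$ have different letters at time $t_j$. They form an $r_{t_j}$-tie whose type is counted by $\tau_Z(k,s)$.

Suppose that $j<j'$ have the same time $t$ and the same type. By Lemma 6, $x^j$ and $x^{j'}$ are within $\lambda^{-k/2}r_t$ at time $t$. They then share $k$ letters, so they are within $r_{t+k}$ at time $t+k$. This contradicts the choice of $t_{j'}$. ∎

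**Proposition 2.** *For almost every $\theta\in B$, every $X=X(\theta,h)$ satisfies $N_X(m)\le m^{1+1/50}$ for all large $m$.*

*Proof:* Put $\alpha=1/300$ and $\delta'=4c_1\delta$. Choose $j$ with $(j+2)2^{-j\alpha}\le\frac14$. Then require $\delta$ to be so small that $\delta'\le1/(8b)$ and $18bj2^j(2\delta')^\alpha\le\frac14$.

Let $\mathcal G$ be the compact set of $W\in B_2$ for which $Y$ is $(L,\lceil\delta'L\rceil)$-transversal for all $L\ge L_0$. Apply Lemma 5 with $\omega(w)=\delta|w|$ on words of $Y$ and $\omega=\infty$ elsewhere. It shows that these sets exhaust almost all of $B_2$ as $L_0\to\infty$. Fix $L_0$.

**Step (i): Counting along a line of weights.** Fix a line that meets $\mathcal G$, with unit direction $W_1$. Let $Z$ be the union of the $Y_\theta$ over the points of $\mathcal G$ on this line. For a word $w$, let $I(w)$ be the compact set of those points at which $w$ occurs in $Y_\theta$. We show that
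$$\log N_Z(R)\le cR^\alpha.\tag{12}$$

Let $\ell$ be large and $2\ell\le R\le2^j\ell$. Fix $W\in\mathcal G$ on the line. Consider the $R$-words $w$ with prescribed first $\ell$ and last $\ell$ letters for which $W$ lies in the convex hull of $I(w)$. Represent each by a sequence of $Z$ that reads it on $[0,R)$.

For two such sequences $x,x'$ and $\ell\le t\le R-\ell$, put
$$G(x,x')=\sum_{i=t+1}^R\big[P_i(x)-\rho_{x'_{[t,i)}}P_t(x)\big].$$
Suppose that $x$ represents $w$ and that $W'\in I(w)$. At $W'$, the word $w$ is read by a minimizing trajectory whose state at time $t$ is within $c\lambda^\ell$ of $P_t(x)$. Switching to $x'$ at that time moves the state at time $R$ by at most $c\lambda^\ell$. So (4) gives $\operatorname{tr}(W'G(x,x'))\le c\lambda^\ell$.

This inequality is linear in $W'$, so it also holds at $W$. Since $G(x,x')+G(x',x)=\Delta(S^tx,S^tx')+O(\lambda^\ell)$, we obtain $D(S^tx,S^tx')\le c\lambda^\ell$ at $W$. The bound extends to all $0\le t\le R$, because $D$ is unchanged across common letters.

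Cover $[\ell,R-\ell)$ by windows of length $m=\lfloor\ell/8b\rfloor$. Apply Lemma 7 to each window, with $s$ a fixed large number. The words under consideration number at most
$$\mu=\big(c\,\ell\,N_Z(\lceil\delta'\ell\rceil)^2\big)^{9b2^j}.$$

Let $N^*(R)$ be the largest number of $R$-words of $Z$ with prescribed end blocks of length $\ell$. A word of length $2R-\ell$ consists of two $R$-words $w_1,w_2$ that overlap in $\ell$ letters, and $I(w_1)\cap I(w_2)\ne\emptyset$. The leftmost point of one of these sets lies in the convex hull of the other. One half therefore leaves at most $\mu$ choices for the other, and
$$N^*(2R-\ell)\le2\mu N_Z(\ell)N^*(R).$$
Starting from $N^*(2\ell)=1$ and iterating $j$ times gives
$$\log N_Z(2^j\ell)\le(j+2)\log N_Z(\ell)+18bj2^j\log N_Z(\lceil\delta'\ell\rceil)+c\log\ell.$$
By the choice of $j$ and $\delta$, (12) follows by induction.

**Step (ii): Improving transversality.** For $4L$-words $w,w'$, let $I(w,w')$ be the set of points of $\mathcal G$ on the line at which both occur in one $X(\theta,h)$. Put $\varepsilon_L=\exp(-L^{2\alpha})$. By (12), $\sum_LN_Z(4L)^2\varepsilon_L<\infty$. Hence almost every $W\in\mathcal G$ on the line is, for large $L$, farther than $\varepsilon_L$ from the two extreme points of every $I(w,w')$.

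At such a $W$, let $x,x'\in X(\theta,h)$ read $w,w'$ on $[-2L,2L)$. By (7), $\operatorname{tr}(W'\Delta(x,x'))\le c\lambda^{2L}$ on the convex hull of $I(w,w')$. This hull contains $W\pm\varepsilon_LW_1$, so
$$D(x,x')+\varepsilon_L|\operatorname{tr}(W_1\Delta(x,x'))|\le c\lambda^{2L}.$$
By Fubini's theorem, this holds at almost every $W\in\mathcal G$ for every $W_1$ in a fixed basis. By (11), $X$ is then $(L,\lceil cL^{2\alpha}\rceil)$-transversal for large $L$.

**Step (iii): Conclusion.** Lemma 7 and (7) give $N_X(m)\le cmN_X(\lceil cm^{2\alpha}\rceil)^2$. Induction shows that $e=\limsup\log N_X(m)/\log m$ is finite. Then $e\le1+4\alpha e$, so $e<1+1/50$. ∎

### C. Separation of Periodic Costs

Let $\kappa(w)$ be the maximum over $\ell$ of the number of distinct $\ell$-words in $w$, divided by $\ell$. The Lempel–Ziv parsing of $w$ has $O(\kappa(w)\log(2|w|))$ phrases [19], and each phrase is specified by $O(\log(2|w|))$ bits. Therefore
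$$\omega(w)=c\,\kappa(w)\log^2(2|w|)\tag{13}$$
satisfies $\sum_we^{-\omega(w)}<\infty$.

For a word $u$ whose periodic repetition lies in $Y^0$, let $\nu_u$ be the invariant measure on that orbit and $J_u(\theta)$ its average cost. Put
$$E(u,v)=\max\big\{1,\,-\log\max_{\mathcal K}|J_u-J_v|\big\}.$$
By Lemma 3 and the Borel–Cantelli lemma, almost every $\theta\in B$ has a constant $c$ such that
$$|J_u(\theta)-J_v(\theta)|\ge\exp\big(-cE(u,v)(\omega(u)+\omega(v))\big)\quad\text{for all }u,v.\tag{14}$$
The test families turn a difference in statistics into an upper bound on $E$.

**Lemma 8.** *Let $E=E(u,v)$. For every $q\ge1$ and every polynomial $\Psi$,*
$$\Big|\int(x_0-x_q)^2\,d(\nu_u-\nu_v)\Big|\le c^qe^{-E/c},\tag{15}$$
$$\Big|\int\Psi(\chi)\,d(\nu_u-\nu_v)\Big|\le ce^{-E/c}\max_{|\zeta|=20M}|\Psi(\zeta)|.\tag{16}$$

*Proof:* We use the two-constants theorem: a bounded holomorphic function that is $O(e^{-E})$ on a real box in a connected domain is $O(e^{-E/c})$ on each compact subset.

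In (T2), put $z=a^2$. For $|z|<\frac18$ and $|\varepsilon|<1/(4M)$, the recursion contracts the disc $|P|\le2$. The mean cost is thus bounded and holomorphic there. Expanding $P'=1+z(P-gP^2+g^2P^3-\cdots)$ shows that its $\varepsilon^2$ coefficient is
$$\frac z{(1-z)^4}\Big(m_0+2\sum_{j\ge1}m_jz^j\Big),\qquad m_j=\int x_0x_j\,d\nu.$$
Since $\int(x_0-x_q)^2d\nu=2(m_0-m_q)$, Cauchy's estimates give (15).

By (8), the function $\int(\chi-\zeta)^{-1}d(\nu_u-\nu_v)$ is $O(e^{-E})$ on $[\frac13,\frac12]$. It is holomorphic off $[9,10M]$ and bounded away from that interval, so it is $O(e^{-E/c})$ on $|\zeta|=20M$. Cauchy's formula gives (16). ∎

Call $\theta$ *typical* if it satisfies (11), (14), Proposition 2, and Lemma 5 for the weight (13). Almost every $\theta\in B$ is typical. Fix such a $\theta$ and a subshift $X\subset X(\theta,h)$. Write $N=N_X$ and $\kappa(L)=\max_{\ell\le L}N(\ell)/\ell$. Then $\kappa(L)\le L^{1/50}$ for large $L$.

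Let $\Gamma_L$ be the graph whose vertices are the $L$-words of $X$ and whose edges are its $(L+1)$-words. A simple cycle $u$ has length at most $N(L)$ and satisfies $\kappa(u)\le\kappa(L)$. Each of its steps has slack at most $c\lambda^L$ in (4), so $|J_u-V|\le c\lambda^L$. By (14), for large $L$, any two simple cycles satisfy
$$E(u,v)\ge\frac{L}{c\,\kappa(L)\log^2L}.\tag{17}$$

Let $g(L)$ be the length of the shortest cycle. No $L$-word recurs in $X$ in fewer than $g(L)$ steps. A word is *right special* if it has at least two one-letter extensions to the right, and *left special* is defined likewise. There are at most $N(s+1)-N(s)$ special $s$-words of either kind. By averaging, each range $[i,2i)$ contains an $s$ for which this number is at most $2\kappa(2i)$.

**Proposition 3.** *Let $\theta$ be typical, and let $X\subset X(\theta,h)$ be minimal and aperiodic. For all large $L,k,\ell$:*

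1. *$\tau_X(k,2k^3)\le c\,\kappa(2k^3)^3$.*
2. *$\kappa(L)\le(\log_2L)^{1/7}$, $g(L)\ge L/\log^3L$, and $X$ is $(L,\lceil\log^3L\rceil)$-transversal.*
3. *If $L=\lceil\exp(\log^7\ell)\rceil$, each $\ell$-word has the same frequency on all simple cycles of $\Gamma_L$.*

*Proof:* **Step (i): Short cycles and types.** Let $u$ be a shortest cycle, of length $q\le L$. By aperiodicity, some edge contains two different letters at distance $q$. By minimality, that edge lies on a simple cycle $v$. The left side of (15) is then at least $1/N(L)$, so $E(u,v)\le c(q+\log L)$. Now (17) gives
$$g(L)\ge\frac L{c\,\kappa(L)\log^2L}\ge\sqrt L,\tag{18}$$
which is also true when $q>L$.

Choose $s\in[k^3,2k^3)$ with at most $r=2\kappa(2k^3)$ right special $s$-words. For one such word $w$, consider its tree of continuations up to length $k$. Every branching node $wz$ ends in a right special $s$-word. Distinct nodes end in distinct $s$-words, since otherwise an $(s-k)$-word would recur within $k$ steps, contrary to (18). The tree thus has at most $Mr$ leaves, and there are at most $r(Mr)^2$ types. This proves part 1.

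**Step (ii): Growth of $\kappa$.** By Lemma 5 and (13), $X$ is $(4bm,k)$-transversal with $k=\lceil c\,\kappa(16bm)\log^2m\rceil$. Apply Lemma 7 with $s=2k^3$ and use part 1. This yields
$$\log\kappa(m)\le c+3\log\kappa(m'),\qquad m'=\lceil c\,\kappa(16bm)^3\log^6m\rceil.\tag{19}$$
We apply (19) repeatedly.

- Initially $m'\le m^{1/16}$, so induction gives $\log\kappa(m)=O(\sqrt{\log m})$.
- Then $\log_2m'\le0.51\log_2m$. Since $3(0.51)^2<1$, induction gives $\log\kappa(m)=O((\log_2m)^2)$.
- Then $\log_2m'=O(\log_3m)$. Two substitutions give $\log\kappa(m)=O((\log_3m)^2)$ and then $\log\kappa(m)=O((\log_4m)^2)$.

This proves the bound on $\kappa$. The rest of part 2 follows from (18) and Lemma 5.

**Step (iii): Frequencies.** Let $w$ be an $\ell$-word of $X$, and let $j_1<\dots<j_r$ be the lengths of its left special proper suffixes, including the empty one.

Consider those lengths that lie in $[2i,4i)$. Choose $s\in[i,2i)$ with at most $2\kappa(2i)$ left special $s$-words. Each of these suffixes begins with such a word, so there are at most $2\kappa(2i)(1+2i/g(s))$ of them. Summing over dyadic $i$ and using part 2 gives $r\le\log^5\ell$.

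Let $I_i$ be the image of $[9,10M]$ under the $j_i$ continued fraction maps of the $i$th suffix. Its length is at least $e^{-c\ell}$. If $x$ ends in that suffix, then $\chi(x)$ lies in one of $M$ subintervals of $I_i$, according to the preceding letter. By bounded distortion, these subintervals are separated by gaps of length at least $|I_i|/c$.

Take a Bernstein polynomial $\Psi_i$ on $I_i$, of degree $O(T_i)$, for a step function that jumps at the midpoints of the gaps. It can be chosen so that:

- $0\le\Psi_i\le1$ on $I_i$;
- it is within $e^{-T_i}$ of 1 on the subinterval prescribed by $w$, and of 0 on the others;
- $|\Psi_i|\le e^{c\ell T_i}$ on $|\zeta|\le20M$.

Set $T_r=5\log L$ and $T_i=c'\ell T_{i+1}$, with $c'$ large, and let $\Psi=\prod_i\Psi_i$.

If $x$ ends in $w$, then $1-2L^{-5}\le\Psi(\chi(x))\le1$. Suppose that $x$ ends in another $\ell$-word of $X$. Reading backward, it first departs from $w$ just beyond some suffix $j_i$. The earlier factors lie in $[0,1]$, and the $i$th factor outweighs all later ones. Hence $|\Psi(\chi(x))|\le L^{-5}$.

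If $w$ has different frequencies on simple cycles $u,v$, they differ by at least $N(L)^{-2}\ge L^{-4}$. Then (16) gives
$$E(u,v)\le(c\ell)^{r+1}\log L\le\exp(c\log^6\ell),$$
which contradicts (17). ∎

### D. Exact Optimality of Periodic Schedules

**Theorem 1 (Almost-Sure Periodicity).** *For all $n,p,M\ge1$, the space of data $(A,C_i,\Phi^w\succ0,\Phi_i^v\succ0)$ contains an open set of full Lebesgue measure at each point of which there is a periodic schedule $\sigma^*$ with the following properties.*

1. *It is optimal for Problem 1, from every initial covariance.*
2. *For every optimal schedule $\sigma$ and every $m$, the times $t$ at which $\sigma_{[t,t+m)}$ is not a word of $\sigma^*$ have density zero. In particular, every optimal periodic schedule is a shift of $\sigma^*$.*
3. *The same $\sigma^*$ has these properties for all nearby data.*

*Proof:* Fix a typical $\theta$ and a bias function $h$. Suppose that $X(\theta,h)$ contains a minimal aperiodic subshift $X$, and let $\nu$ be an invariant probability measure on $X$. Step (i) finds a long range of scales on which ties occur at only a few locations. Step (ii) carries a common denominator of the frequencies through this range and reaches a contradiction. Step (iii) deduces the theorem.

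**Step (i): Locating the ties.** Let $\Lambda$ be large and $k=\lceil\log^3\Lambda\rceil$. Let $\Pi$ be the set of types counted by $\tau=\tau_X(k,2k^3)$. By Proposition 3, $X$ is $(\Lambda,k)$-transversal and $\tau^2=o(\log_3\Lambda)$.

For each $\pi\in\Pi$, choose a pair $(x^\pi,y^\pi)$ of type $\pi$ that maximizes $a(x^\pi,y^\pi)$. There are at most $\tau+\tau^2$ numbers
$$a(x^\pi,y^\pi),\qquad a(x^\pi,x^{\pi'}).\tag{20}$$
Put $s_0=\lceil\log^{10}\Lambda\rceil$ and $s_{i+1}=\lceil\exp(\log^8s_i)\rceil$. Since $\log_2s_i\le c\,9^i\log_3\Lambda$, we have $s_i\le\Lambda$ for $i\le\tau^2+\tau+1$. Hence some interval $[s,s')=[s_i,s_{i+1})$, with $s'\le\Lambda$, contains none of the numbers (20).

Call the last $s$ letters of each $x^\pi$ a *marked word*. There are at most $\tau$ marked words.

*Claim.* Let $\lambda^{s'}\le r\le\lambda^{2bs}$. Every point of an $r$-tie in $X$ ends in a marked word. Two such points that end in the same marked word are within distance $\lambda^{-k}r$.

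To prove this, let $(x,x')$ be an $r$-tie of type $\pi$. By (11), $a(x,x')\ge s\ge2k^3$. So $\pi\in\Pi$ and $a(x^\pi,y^\pi)\ge s$, which forces $a(x^\pi,y^\pi)\ge s'$. Thus $(x^\pi,y^\pi)$ is also an $r$-tie. Lemma 6 and (7) give
$$d(x,x^\pi)\le\lambda^{-k/2}r\le\lambda^{bs},$$
so $x$ ends in the marked word of $\pi$.

Let $\tilde x$ belong to an $r$-tie of type $\pi'$ and end in the same word. Then $a(x^\pi,x^{\pi'})\ge s$, and hence $a(x^\pi,x^{\pi'})\ge s'$. Therefore $d(x,\tilde x)\le2\lambda^{-k/2}r+r\le\lambda^{-k}r$, as claimed.

**Step (ii): Propagating a denominator.** Put $\ell=3bs$ and $L=\lceil\exp(\log^7\ell)\rceil$. Let $q\le N(L)$ be the length of a simple cycle of $\Gamma_L$. Call a clopen subset of $X$ *integral* if its $\nu$-measure lies in $q^{-1}\mathbb Z$.

The edge frequencies of $\nu$ are a convex combination of those of simple cycles. By part 3 of Proposition 3, every cylinder of length at most $\ell$ is integral. So $X$ has a finite partition into integral sets of $d$-diameter at most $\lambda^{3bs}$.

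Suppose that $X$ has such a partition with diameters at most $R$, where $\lambda^{s'/2}\le R\le\lambda^{3bs}$. We construct one with diameters at most $\lambda R$.

Put $T=k\tau+1$, so that $T<\min(s,g(s))$. For $t\le T$, let $n_t(x)$ count the $i\in[1,t]$ for which $S^{-i}x$ ends in a marked word. No marked word recurs this quickly, so $n_t\le\tau$. Define
$$r_t(x)=R\,\lambda^{t-kn_t(x)}\in[\lambda^{s'},\lambda^{2bs}].$$
This depends only on $x_{[-2s,0)}$. We show by induction on $t\le T$ that there is an integral partition in which the piece containing $x$ has diameter at most $r_t(x)$. The case $t=0$ is given.

By (11), each piece at stage $t$ lies in a single cylinder $O$ on $[-2s,0)$. Within $O$, keep the pieces on which $x_0$ is constant, and let $O'$ be the union of the others. Every point of $O'$ belongs to an $r_t$-tie. If $O'\ne\emptyset$, the claim shows that its points end in a marked word and that its diameter is at most $\lambda^{-k}r_t$.

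Each set $O'\cap\{x_0=i\}$ is integral, because it is the integral cylinder $O\cap\{x_0=i\}$ with some kept pieces removed. Apply $S$ to these sets and to the kept pieces. Invariance of $\nu$ preserves integrality, and (6) multiplies diameters by at most $\lambda$. Finally, $n_{t+1}(Sx)$ equals $n_t(x)+1$ if $x$ ends in a marked word, and equals $n_t(x)$ otherwise. This gives the partition at stage $t+1$.

Since $r_T\le\lambda R$, the construction is complete. Repeating it gives an integral partition with diameters at most $\lambda^{s'/2}$. By (11), every cylinder of length $s''=\lfloor s'/2b\rfloor$ is then integral. Each nonempty one has positive measure by minimality, so
$$N(s'')\le q\le N(L).$$
But $s''>L$, and $N$ is strictly increasing for an aperiodic subshift. This is a contradiction.

**Step (iii): Uniqueness and stability.** It follows that $X(\theta,h)$ contains a periodic orbit $u$, say of period $q$. Now form $\Gamma_L$ from all of $X(\theta,h)$, and let $v$ be a simple cycle other than $u$.

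If $v$ is not $q$-periodic, (15) gives $E(u,v)\le c(q+\log L)$. Otherwise $v$ is one of finitely many orbits. For each of them $E(u,v)<\infty$ by (16), since $\chi$ determines the past. Both cases contradict (17) for large $L$.

Thus $\Gamma_L$ has only one simple cycle, and its only two-sided infinite path runs around that cycle. So $X(\theta,h)$ is the orbit of $u$. The measure $\nu_u$ is supported on $X(\theta,h')$ for every bias function $h'$, so $Y_\theta$ is this same orbit.

For large $m$ we have $Y_\theta^{(m)}=Y_\theta$. By (5), $Y_{\theta'}=Y_\theta$ for all $\theta'$ near $\theta$. The parameters at which $Y_\theta$ is a single periodic orbit therefore form an open set of full measure in the interior of $B$, and the orbit is locally constant there.

At such a parameter, let $\sigma^*$ follow the orbit. Its cost is $V$, and by (3) this holds from every initial covariance. This proves part 1.

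Along any optimal schedule the covariance is bounded, and the slack in (4) has Cesàro mean zero. By compactness, if the slack is small enough on a long enough interval around $t$, then $\sigma_{[t,t+m)}$ is a word of $Y_\theta$. The times at which this condition fails have density zero. This proves part 2, and local constancy gives part 3.

Countably many balls $B$ cover almost every parameter. The reductions of Section II transfer the result to the original data. ∎

**Corollary 1.** *On the open set of Theorem 1, the optimal cost is a real analytic function of the data. At each point of that set, the best schedule of period at most $N$ is exactly optimal for all sufficiently large $N$.*

*Proof:* Locally the optimal cost equals $J_u$ for one fixed word $u$, and $J_u$ is analytic by Lemma 2. The second claim holds for $N\ge|u|$. ∎

## V. Discussion and Conclusions

For almost every system, the periodic approximation of [1] becomes exact at a finite period. Restricting a design to periodic schedules, as in [5], therefore loses nothing for such a system, provided the period is left free. Sufficiently small modeling errors do not change the optimal cycle.

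The result has two limits. First, it gives no bound on the period or on the size of the stable neighborhood, so it does not supply a stopping rule for a search over periods. Second, "almost every" refers to the full space of data. Structured classes of measure zero, such as exactly decoupled targets with one sensor each, are not covered, because Lemma 4 can fail within them. Whether periodicity is also typical within such classes is not settled here.
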